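\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\mN}{\mathcal{N}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Balanced Taxes for Fair Allocation\\ from One Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinha and Anastasopoulos showed that a fair allocation rule can be implemented in Bayesian Nash equilibrium with exactly balanced taxes. Their theorem concerns finite type sets and quasi-linear utilities. It assumes that beliefs satisfy the compatibility condition of d'Aspremont and G\'erard-Varet, and that every misreport strictly lowers the expected sum of utilities. This paper gives a short proof from first principles. We write down one quadratic function whose partial derivatives are the budget surplus and the incentive slacks of an explicit tax scheme. The two hypotheses force this function to attain its minimum, and the taxes at any minimizer have the required properties. Neither the Farkas Lemma nor any separation theorem is used. Under the same hypotheses, the proof also yields balanced taxes for which truth-telling is strictly optimal.
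\end{abstract}

\section{Introduction}
\label{secintro}

A mechanism designer who allocates resources among strategic agents usually wants two things from the taxes: they should make truthful reporting optimal, and they should add up to zero. When the objective is the sum of utilities (SoU), the taxes of Groves~\cite{groves} achieve the first goal but in general miss the second. With independent beliefs, the expected externality mechanism~\cite{arrow,dAGV79} achieves both in Bayesian Nash equilibrium (BNE). With correlated beliefs and finite type sets, d'Aspremont and G\'erard-Varet~\cite{dAGV79} obtained the same conclusion under a compatibility condition, called Condition~(B) below.

Sinha and Anastasopoulos~\cite{SA} replace the SoU by a more concave objective, in order to obtain fairer allocations. Their main theorem~\cite[Theorem~IV.1]{SA} states that balanced Bayesian implementation remains possible under Condition~(B), as long as every misreport strictly lowers the expected SoU. Their proof, modeled on~\cite{dACG90,dACG04}, has three parts. The Farkas Lemma is applied to the full system of constraints. A separate lemma shows that the total multiplier on misreports into a type equals the total on misreports out of it, and this identity makes Condition~(B) applicable. The dual objective is then evaluated by a cancellation in a multiple sum.

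The shortest earlier route known to us is that of d'Aspremont, Cr\'emer and G\'erard-Varet~\cite{dACG92,dACG04}. They add to the Groves taxes a second transfer that covers the deficit without harming incentives, which avoids the cancellation. The existence of such a transfer, however, is their hypothesis (Condition~C). To use their argument under Condition~(B), one must first derive Condition~C. The standard derivation again needs a theorem of the alternative and the identity for the multipliers.

In this paper we dispense with all three parts. The taxes are given by a formula in the minimizer of a quadratic function $\Phi$. Budget balance is the first-order condition in one group of variables, and incentive compatibility is the first-order condition in the other. The hypotheses enter only once, to show that a sublevel set of $\Phi$ is bounded. The one existence theorem used is that a continuous function on a compact set has a minimum. The complete proof is Appendix~\ref{appB}.

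Several ingredients are borrowed. Groves taxes plus a share of the deficit is the scheme of~\cite{dACG92,dACG04}. Charging one agent an amount determined by another agent's report is the balancing device of~\cite{arrow,dAGV79}; here it makes the identity for the multipliers unnecessary. Reading a solution of linear inequalities off a least-squares residual is a known technique~\cite{dax,CHP}. For a general system, the delicate step in that technique is to show that the minimum is attained. Our contribution is a choice of $\Phi$ for which this step follows directly from the two hypotheses of~\cite{SA}.

Section~\ref{seccp} recalls the model. For completeness, Section~\ref{secds} treats the two-type Dominant strategy results of~\cite{SA}. Section~\ref{secbne} contains the construction and the main theorem, and Section~\ref{secdisc} comments on its scope.

\section{Centralized Problem}
\label{seccp}

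The agents are $\mN=\{1,\ldots,N\}$, with $N\ge2$.\footnote{For $N=1$, budget balance forces zero taxes, and Condition~(A$_{\mathrm B}$) below is then itself strict incentive compatibility.} Agent $i$ has a finite type set $\Theta_i$, and $\Theta=\times_{i\in\mN}\Theta_i$. An agent of type $a$ who pays tax $t$ at allocation $x\in\mX$ has utility $v(x;a)-t$. As in~\cite{SA}, the allocation rule is
\begin{equation}
\label{eqcp}
\hat x_\epsilon(\theta)=\arg\max_{x\in\mX}\sum_{j\in\mN}g_\epsilon\big(v(x;\theta_j)\big),
\end{equation}
where $g_\epsilon(z)=z-\epsilon f(z)$, the function $f$ is convex, $\epsilon\ge0$, and the maximizer is assumed to be unique. All mechanisms are direct: a report profile $\psi\in\Theta$ leads to the allocation $\hat x_\epsilon(\psi)$ and to taxes $t_i(\psi)$.

Let $\mF_i=\{(a,b)\in\Theta_i^2\mid a\ne b\}$. We read $(a,b)$ as ``true type $a$, report $b$''. The SoU resulting from this pair, when the other agents truthfully report $\theta_{-i}$, is
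\begin{equation}
\label{eqS}
S_i(a,b,\theta_{-i})=v\big(\hat x_\epsilon(b,\theta_{-i});a\big)+\sum_{j\ne i}v\big(\hat x_\epsilon(b,\theta_{-i});\theta_j\big).
\end{equation}
We also use~\eqref{eqS} for $b=a$. The loss in SoU caused by the misreport is
\[
h_i(a,b,\theta_{-i},\epsilon)=S_i(a,a,\theta_{-i})-S_i(a,b,\theta_{-i}).
\]

\section{Dominant Strategy Implementation}
\label{secds}

In this section only, each agent has two types, $\Theta_i=\{a,b\}$. Taxes are Dominant strategy incentive compatible (DSIC) if truth-telling is optimal against every $\theta_{-i}$. They are individually rational (IR) if it always gives non-negative utility. For fixed $i$ and $\theta_{-i}$, put
\begin{gather*}
A_{cd}=v\big(\hat x_\epsilon(c,\theta_{-i});d\big),\qquad c,d\in\{a,b\},\\
\Delta_i(\theta_{-i},\epsilon)=A_{aa}+A_{bb}-A_{ab}-A_{ba}.
\end{gather*}

\paragraph*{\textbf{Condition (A$_{\mathbf D}$) at $\epsilon=0$}}
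For all $i$ and $\theta_{-i}$,
\[
h_i(a,b,\theta_{-i},0)+h_i(b,a,\theta_{-i},0)>0.
\]

The next statement combines Theorems~III.1 and~III.2 of~\cite{SA}. Continuity in $\epsilon$ is taken for granted there, and we list it as a hypothesis.

\begin{theorem}
\label{thmDS}
Taxes satisfying DSIC and IR exist if and only if $\Delta_i(\theta_{-i},\epsilon)\ge0$ for all $i$ and $\theta_{-i}$. If Condition~(A$_{\mathrm D}$) holds at $\epsilon=0$ and every $A_{cd}$ is continuous in $\epsilon$ at $0$, then such taxes exist for all sufficiently small $\epsilon\ge0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{appA}.
\end{proof}

\section{Bayesian Implementation}
\label{secbne}

The type sets are now arbitrary finite sets. Agent $i$ of type $a$ holds the belief $p_i(\cdot\mid a)$ on $\Theta_{-i}$, and $\E_{i,a}$ denotes expectation over $\theta_{-i}$ under this belief. If the others are truthful, the agent's expected utility from reporting $b$ is
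\[
U_i(b\mid a)=\E_{i,a}\big[v\big(\hat x_\epsilon(b,\theta_{-i});a\big)-t_i(b,\theta_{-i})\big].
\]
Bayesian strategy incentive compatibility (BSIC) means that truth-telling is a BNE, that is, $U_i(a\mid a)\ge U_i(b\mid a)$ for all $i$ and all $(a,b)\in\mF_i$. Strong budget balance (SBB) means that $\sum_i t_i(\psi)=0$ for all $\psi\in\Theta$.

The two hypotheses of~\cite{SA} are as follows. Put
\begin{gather*}
w_i(a,b)=\E_{i,a}\big[h_i(a,b,\theta_{-i},\epsilon)\big],\\
H(\epsilon)=\min_{i\in\mN}\ \min_{(a,b)\in\mF_i}w_i(a,b).
\end{gather*}

\paragraph*{\textbf{Condition (A$_{\mathbf B}$)}}
There is $\epsilon_{max}>0$ such that $H(\epsilon)>0$ whenever $0\le\epsilon<\epsilon_{max}$.

\smallskip
For a vector $\lambda=(\lambda_i(a,b))_{i\in\mN,\,(a,b)\in\mF_i}$, define $D_i\lambda\in\bbR^\Theta$ by
\begin{equation}
\label{eqD}
(D_i\lambda)(b,\theta_{-i})=\sum_{a\ne b}\lambda_i(a,b)\big[p_i(\theta_{-i}\mid b)-p_i(\theta_{-i}\mid a)\big].
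\end{equation}
This is the left side of~\cite[Eq.~(11)]{SA} with its two sums merged.

\paragraph*{\textbf{Condition (B)}}
If $\lambda\ge0$, $R\in\bbR^\Theta$, and $D_i\lambda=R$ for every $i\in\mN$, then $R=0$.

\smallskip
We now give the construction. Fix $\epsilon$ and a real number $\gamma$, the margin by which truth-telling is to beat any misreport. The theorem of~\cite{SA} is the case $\gamma=0$. Let $W(\psi)=\sum_j v(\hat x_\epsilon(\psi);\psi_j)$ be the reported SoU. On the closed cone $\mC=\{(R,\lambda)\mid R\in\bbR^\Theta,\ \lambda\ge0\}$, define
\begin{multline}
\label{eqPhi}
\Phi(R,\lambda)=\frac12\sum_{i\in\mN}\|R-D_i\lambda\|^2-(N-1)\langle W,R\rangle\\
+\sum_{i\in\mN}\sum_{(a,b)\in\mF_i}\big(w_i(a,b)-\gamma\big)\lambda_i(a,b),
\end{multline}
with the Euclidean norm and inner product of $\bbR^\Theta$. To a point $(R,\lambda)$ attach
\[
s_i=R-D_i\lambda,\qquad m_i(b)=\E_{i,b}\big[s_i(b,\theta_{-i})\big],
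\]
and the taxes
\begin{multline}
\label{eqtax}
t_i(\psi)=-\sum_{j\ne i}v\big(\hat x_\epsilon(\psi);\psi_j\big)\\
+s_i(\psi)-m_i(\psi_i)+m_{i+1}(\psi_{i+1}),
\end{multline}
where agent $N+1$ is agent $1$. In words, agent $i$ receives the Groves payment and pays a share $s_i$ of the resulting deficit. The expected share $m_i$ of the reported type is refunded, at the expense of agent $i-1$.

\begin{theorem}
\label{thmBS}
Assume Condition~(B), and let $\gamma<H(\epsilon)$. Then $\Phi$ attains its minimum on $\mC$. At any minimizer, the taxes~\eqref{eqtax} satisfy SBB and
\begin{equation}
\label{eqmargin}
U_i(a\mid a)-U_i(b\mid a)\ge\gamma\qquad\forall\, i\in\mN,\ (a,b)\in\mF_i.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{appB}.
\end{proof}

The main theorem of~\cite{SA} is the first assertion below.

\begin{corollary}
\label{corSA}
Under Conditions~(A$_{\mathrm B}$) and~(B), for every $0\le\epsilon<\epsilon_{max}$ there are taxes satisfying BSIC and SBB. They can be chosen so that every BSIC inequality is strict.
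\end{corollary}
\begin{proof}
Apply Theorem~\ref{thmBS} with $\gamma=0$ for the first assertion, and with any $\gamma\in(0,H(\epsilon))$ for the second.
\end{proof}

\begin{remark}
The full implementation result~\cite[Theorem~V.3]{SA} assumes, among other things, that strictly incentive compatible taxes exist. By Corollary~\ref{corSA}, this assumption holds for $0\le\epsilon<\epsilon_{max}$ under Conditions~(A$_{\mathrm B}$) and~(B).
\end{remark}

\section{Discussion and Conclusions}
\label{secdisc}

The proof of Theorem~\ref{thmBS} does not use the optimization~\eqref{eqcp}, a common prior, or full support of the beliefs. It therefore applies to any allocation rule, with $H$ computed for that rule.

When no agent's belief depends on that agent's own type, every $D_i$ vanishes. The minimizer is then $\lambda=0$, $R=\frac{N-1}{N}W$, and~\eqref{eqtax} reduces to a variant of the expected externality mechanism. In general, $D_i\lambda$ is the correction to agent $i$'s share that correlation requires.

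The strict inequality in Condition~(A$_{\mathrm B}$) is what makes the compactness argument work. The earlier duality proofs also cover the case $H(\epsilon)=0$, which lies outside the theorem of~\cite{SA}. It can be recovered here from one standard fact. The set of $\gamma$ for which some balanced taxes satisfy~\eqref{eqmargin} is the projection of a polyhedron, and is therefore closed. Under Condition~(B) it contains every $\gamma<H(\epsilon)$, so it contains $H(\epsilon)$. Corollary~\ref{corSA} does not rely on this fact.

\begin{thebibliography}{9}

\bibitem{groves}
T.~Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, pp.~617--631, 1973.

\bibitem{arrow}
K.~J. Arrow, ``The property rights doctrine and demand revelation under incomplete information,'' in \emph{Economics and Human Welfare}. Academic Press, 1979.

\bibitem{dAGV79}
C.~d'Aspremont and L.-A. G\'erard-Varet, ``Incentives and incomplete information,'' \emph{Journal of Public Economics}, vol.~11, no.~1, pp.~25--45, 1979.

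\bibitem{SA}
A.~Sinha and A.~Anastasopoulos, ``Mechanism design for fair allocation,'' arXiv:1504.05670, 2015.

\bibitem{dACG90}
C.~d'Aspremont, J.~Cr\'emer, and L.-A. G\'erard-Varet, ``Incentives and the existence of Pareto-optimal revelation mechanisms,'' \emph{Journal of Economic Theory}, vol.~51, no.~2, pp.~233--254, 1990.

\bibitem{dACG04}
C.~d'Aspremont, J.~Cr\'emer, and L.-A. G\'erard-Varet, ``Balanced Bayesian mechanisms,'' \emph{Journal of Economic Theory}, vol.~115, no.~2, pp.~385--396, 2004.

\bibitem{dACG92}
C.~d'Aspremont, J.~Cr\'emer, and L.-A. G\'erard-Varet, ``M\'ecanismes bay\'esiens incitatifs: un survol informel de quelques r\'esultats r\'ecents,'' \emph{Annales d'\'Economie et de Statistique}, no.~25/26, 1992.

\bibitem{dax}
A.~Dax, ``An elementary proof of Farkas' lemma,'' \emph{SIAM Review}, vol.~39, no.~3, pp.~503--507, 1997.

\bibitem{CHP}
L.~Contesse, J.-B. Hiriart-Urruty, and J.-P. Penot, ``Least squares solutions of linear inequality systems: a pedestrian approach,'' \emph{RAIRO Operations Research}, vol.~51, 2017.

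\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thmDS}}
\label{appA}

\begin{proof}
For each $i$ and $\theta_{-i}$, the DSIC constraints read
\[
A_{ab}-A_{bb}\le t_i(a,\theta_{-i})-t_i(b,\theta_{-i})\le A_{aa}-A_{ba}.
\]
They can be met exactly when $\Delta_i(\theta_{-i},\epsilon)\ge0$. Lowering both taxes by the same large constant then gives IR.

In the sum $h_i(a,b,\theta_{-i},0)+h_i(b,a,\theta_{-i},0)$ the other agents' utilities cancel, leaving $\Delta_i(\theta_{-i},0)$. These finitely many numbers are thus positive, and by continuity they stay positive for small $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thmBS}}
\label{appB}

\begin{proof}
\emph{A minimizer exists.}
Write $\Phi=Q+L$, where $Q\ge0$ is the sum of squares in~\eqref{eqPhi} and $L$ is the linear remainder. The set $\{z\in\mC\mid\Phi(z)\le0\}$ is closed and contains $0$, so it suffices to show that it is bounded.

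Suppose it contains points $r_nu_n$ with $r_n\to\infty$ and $\|u_n\|=1$. Passing to a subsequence, let $u_n\to u=(R,\lambda)\in\mC$, so that $\|u\|=1$. Dividing $\Phi(r_nu_n)\le0$ by $r_n$ gives
\[
r_nQ(u_n)+L(u_n)\le0,
\]
and hence $Q(u)=0$ and $L(u)\le0$. Now $Q(u)=0$ says that $D_i\lambda=R$ for all $i$, so $R=0$ by Condition~(B). Then $\lambda\ne0$. Since every $w_i(a,b)$ exceeds $\gamma$, this gives $L(u)>0$, a contradiction.

From here on, $(R,\lambda)$ is a minimizer.

\emph{Budget balance.}
When~\eqref{eqtax} is summed over $i$, the terms $m_i$ cancel. Thus
\[
\sum_{i\in\mN}t_i(\psi)=\sum_{i\in\mN}s_i(\psi)-(N-1)W(\psi)=\frac{\partial\Phi}{\partial R(\psi)}.
\]
This derivative is zero, because $R$ is unconstrained.

\emph{Incentives.}
By~\eqref{eqS} and~\eqref{eqtax}, for all $a,b\in\Theta_i$,
\begin{align*}
U_i(b\mid a)={}&\E_{i,a}\big[S_i(a,b,\theta_{-i})\big]-\E_{i,a}\big[m_{i+1}(\theta_{i+1})\big]\\
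&+(\E_{i,b}-\E_{i,a})\big[s_i(b,\theta_{-i})\big].
\end{align*}
The second term does not depend on $b$, and the third vanishes when $b=a$. So for $(a,b)\in\mF_i$,
\begin{align*}
&U_i(a\mid a)-U_i(b\mid a)-\gamma\\
&\quad=w_i(a,b)-\gamma-(\E_{i,b}-\E_{i,a})\big[s_i(b,\theta_{-i})\big]\\
&\quad=\frac{\partial\Phi}{\partial\lambda_i(a,b)},
\end{align*}
where the last equality comes from differentiating~\eqref{eqPhi} with the help of~\eqref{eqD}. This derivative is non-negative, because increasing $\lambda_i(a,b)$ does not leave $\mC$.
\end{proof}

\end{document}
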